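# Jigsaw Game with Small Clients: State Evolution Bounds Subquadratic-Communication Clustering of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated clustering assembles a global solution from pieces computed by clients. We ask how much can be assembled when every client has far fewer points than dimensions. The data are $N\approx\alpha d$ IID points from a fixed mean-zero mixture of $k$ identity-covariance Gaussians, whose centers are embedded in $\mathbb R^d$ by a Gaussian matrix. Each client holds $o(d)$ points. We prove that every protocol exchanging $o(d^2)$ bits is bounded by the state evolution of approximate message passing, both in clustering accuracy and in information about the centers. Rounds and computation are unrestricted. In particular, such protocols do no better than guessing below the spectral threshold of the pooled data, although for symmetric mixtures with large $k$ the pooled data are informative far below it. The threshold is exact when there are $o(d/\log^2 d)$ clients. The same bounds hold for centralized algorithms whose number of passes times bits of memory is $o(d^2)$.

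## 1 Introduction

In federated clustering, a server must find the clusters of a dataset that it never sees. Xu et al. (2024) compare this task to a jigsaw game. A client's solution may be a poor local optimum, but it says something about the true centers, and the server can combine many such pieces. Their algorithm FeCA does so in one round, and their analysis assumes well-separated balls and infinitely many points per client.

They close by pointing to the cross-device setting, where each client has little data. They suggest grouping the clients and running an iterative federated method inside each group. This raises a basic question. *If the pooled data reveal the clusters, can small clients always find them by communicating, without essentially pooling the data?*

For high-dimensional Gaussian mixtures, centralized clustering has two thresholds. Principal component analysis succeeds above the *spectral threshold*. With many clusters, exhaustive search succeeds well below it (Banks et al., 2018). Lesieur et al. (2016) conjectured that the region in between is computationally hard. Their prediction comes from *state evolution*, the recursion that describes approximate message passing (AMP). A federated protocol need not resemble AMP, however. Clients may search exhaustively, send arbitrary functions of their data, and interact for a very long time.

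We show that state evolution bounds all such protocols. For a fixed mean-zero mixture with randomly embedded centers, a linear sample size, and IID clients with $o(d)$ points each, no protocol with $o(d^2)$ bits passes the first barrier of state evolution (Theorem 4.1). The whole dataset consists of $\Theta(d^2)$ numbers, so the answer to the question is no. In this model the conjectured hard phase is an unconditional fact, with the predicted constant (Theorem 4.2).

We then extend the result to centralized algorithms with bounded memory (Corollary 5.1). This covers $o(d/\log d)$ iterations of Lloyd's algorithm or EM with $O(\log d)$-bit arithmetic, including restarts.

## 2 Related Work

**Federated clustering.** One-shot methods include $k$-FED (Dennis et al., 2021) and FeCA, which builds on the structure of local minima found by Qian et al. (2021). Communication bounds for worst-case inputs appear in Balcan et al. (2013) and Chen et al. (2016). They concern approximation of the clustering cost. In our regime a single center at the origin already approximates the $k$-means cost within $1+o(1)$, so a constant-factor guarantee does not imply recovery.

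**Optimality of message passing.** Celentano et al. (2020) proved that state evolution bounds general first-order methods with a constant number of iterations. This is the result closest to ours. Montanari and Wein (2022) proved a counterpart for constant-degree polynomials in rank-one estimation, and Even et al. (2024) gave low-degree bounds for clustering. These results restrict the form of the computation. Ours restricts the number of bits exchanged.

**Communication and memory lower bounds.** Braverman et al. (2016) and Barnes et al. (2020) bound distributed estimation through data processing and Fisher information. Dudeja and Hsu (2024) use communication complexity to obtain polynomial trade-offs for tensor PCA and non-Gaussian component analysis, including certain Gaussian mixtures. Garg et al. (2026) prove memory–sample trade-offs for planted structures. To our knowledge, no earlier bound of this kind reaches state evolution.

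**Techniques.** We use the score of a transcript, as in Barnes et al. (2020). We also use the fact that public discussion cannot increase mutual information (Maurer, 1993; Ahlswede and Csiszár, 1993). Conditioning on earlier labels is a form of pinning (Montanari, 2008; Raghavendra and Tan, 2012). Our quadratic expansion of a likelihood ratio follows Le Cam's theory of limit experiments (Le Cam and Yang, 2000).

## 3 Background

**Clustering.** Fix distinct vectors $c_1,\dots,c_k\in\mathbb R^r$, with $k\ge2$, and probabilities $p_a>0$ with $\sum_a p_ac_a=0$. Put
$$\Sigma=\sum_a p_ac_ac_a^\top,\qquad \lambda=\|\Sigma\|_{\rm op}.$$
Let $W\in\mathbb R^{d\times r}$ have independent $N(0,1)$ entries. The true centers are $\theta_a^*=Wc_a/\sqrt d$, so their pairwise distances converge to those of the $c_a$. The data are
$$x_i=\theta^*_{y_i}+z_i,\qquad i=1,\dots,N,$$
with independent labels $y_i\sim p$ and noise $z_i\sim N(0,I_d)$. We let $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$.

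**Federated clustering.** The indices are divided in advance among $M$ clients, and client $m$ holds $n_m$ points. Clients write bits on a public board. The board determines who writes next, and each bit is an arbitrary measurable function of the board and the writer's data. Randomization is allowed. At most $B$ bits are written, and the final board, including any public coins, is $\Pi$. Server messages are functions of the board and cost nothing.

At the end, each client computes labels $\hat y_i$ for its points from its data and $\Pi$. The accuracy is
$$\mathrm{acc}=\max_{\varsigma}\frac1N\#\{i:\varsigma(\hat y_i)=y_i\},$$
where $\varsigma$ ranges over permutations of $[k]$.

### 3.1 State Evolution

Let $y\sim p$ and $u=c_y$, and let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^r$. For a positive semidefinite $r\times r$ matrix $s$, the *reference problem* is to infer $y$ from
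$$o_s=s^{1/2}(u+g)+g'.$$
Let $\pi_s$ be the posterior law of $y$, and define
$$\Psi(s)=\alpha\,\mathbb E\big[\mathbb E[u\mid o_s]\,\mathbb E[u\mid o_s]^\top\big],\qquad \mathrm{Acc}(s)=\mathbb E\max_a\pi_s(a).$$
The recursion $s\mapsto\Psi(s)$ is the state evolution of Bayes-optimal AMP for this model. The matrix $s$ is the signal-to-noise ratio with which each row of $W$ is known.

The map $\Psi$ is bounded and continuous. It is also monotone in the semidefinite order, because a larger $s$ amounts to an additional independent observation of $u+g$. Hence, for $\varepsilon>0$, iterating $s\mapsto\varepsilon I+\Psi(s)$ from $0$ converges to a matrix $s_\varepsilon\succ\Psi(s_\varepsilon)$. The limit
$$s_*=\lim_{\varepsilon\downarrow0}s_\varepsilon$$
is the fixed point reached from infinitesimal initial information.

## 4 Limits of the Jigsaw Game

We describe the mechanism informally before stating the results.

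### 4.1 What a Client Can Send

If the labels were known, the cluster sums would contain all of a client's information about the centers. A client can predict its labels only in part. A short message can convey the sums formed with the predicted labels. It cannot convey the rest, because there are too many equally plausible labelings. The Fisher information of the board is therefore bounded by how well the clients predict their labels.

### 4.2 What a Client Can Learn

To label $x_i$, a client needs the projection of the centers on $x_i$. The board says too little about a typical $x_i$ for the other clients to concentrate on that direction. What they supply is at most a Gaussian observation of the projection, as in the reference problem. Together, these two bounds give one step of $\Psi$.

Finally, one bit changes the predictions very little. To pass a matrix $s$ with $\Psi(s)\prec s$, a protocol must first come close to it, and the two bounds forbid that.

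### 4.3 Theoretical Analysis

**Theorem 4.1 (Main Theorem).** *In the model of Section 3, suppose that $\max_m n_m=o(d)$ and $B=o(d^2)$. Then for every $s$ with $\Psi(s)\prec s$, every sequence of protocols satisfies*
$$\limsup_{d\to\infty}\frac{I(W;\Pi)}d\le\frac12\log\det(I+s),\qquad \limsup_{d\to\infty}\mathbb E[\mathrm{acc}]\le\mathrm{Acc}(s).$$
*By continuity, both bounds also hold with $s=s_*$.*

The proof is in Appendix A. We comment on the two conditions.

- **Client size.** Some restriction is necessary, since a client holding all the data can search exhaustively.
- **Communication.** The exponent two cannot be raised, since $O(d^2\log d)$ bits transmit all the data to polynomial precision. Methods that send $k$ centroids per client and round, at $O(\log d)$ bits per coordinate, are covered whenever clients times rounds is $o(d/\log d)$.

Call a random unit vector $v$ *aligned* if, for some constant $c>0$, we have $\sum_ap_a\langle v,\theta_a^*\rangle^2\ge c$ with probability tending to one.

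**Theorem 4.2.** *Consider the model of Section 3.*

*(a) If $\alpha\lambda^2<1$, $\max_m n_m=o(d)$ and $B=o(d^2)$, then $I(W;\Pi)=o(d)$ and $\limsup\mathbb E[\mathrm{acc}]\le\max_ap_a$. No vector computed from $\Pi$ is aligned.*

*(b) If $\alpha\lambda^2>1$, a protocol with $O(Md\log^2d)$ bits outputs an aligned vector.*

*(c) Fix any $\alpha,\lambda>0$ and let $k$ be large enough. If the $c_a$ form a regular simplex with equal weights and $\Sigma=\lambda I_{k-1}$, an aligned vector can be computed from the pooled data.*

Part (a) is the new assertion. Parts (b) and (c) are versions of known facts (Baik et al., 2005; Banks et al., 2018). All three are proved in Appendix B. With $M=o(d/\log^2d)$ small clients, $\alpha\lambda^2=1$ is thus the exact threshold for subquadratic communication. As $k$ grows, the sample size at this threshold exceeds the one needed centrally by an unbounded factor.

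### 4.4 Discussions on Heterogeneity

The theorems concern IID clients, so the obstruction is not caused by heterogeneity. We make no claim under label skew. There, the identity of a client carries information about its labels, which can make clustering easier (Dennis et al., 2021).

## 5 Algorithms with Bounded Memory

**Corollary 5.1.** *Suppose an algorithm makes $P$ passes in a fixed order over the data of Section 3, and keeps at most $S$ bits between consecutive points. If $PS=o(d^2)$, the bounds of Theorem 4.1 hold for its final state, and for labels computed from that state and the point being labeled.*

*Proof.* Cut the stream into $M$ nearly equal blocks, where $M\to\infty$ so slowly that $MPS=o(d^2)$. Give each block to a client, who writes the memory state on the board whenever it finishes its block. Apply Theorem 4.1. ∎

## 6 Conclusions and Future Works

For the Gaussian mixtures studied here, small IID clients with subquadratic communication cannot assemble more than state evolution allows. We have proved that the resulting threshold is exact for $o(d/\log^2d)$ clients. We have not proved that the value $s_*$ is attained above the threshold for every mixture. Other open cases are a constant number of clients, growing $k$, and structured centers such as sparse ones.

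## A Proof of Theorem 4.1

The proof has three steps.

- **Step 1 (Messages).** We bound what the board reveals about each client's score in terms of that client's label predictions.
- **Step 2 (Labels).** We compare the posterior of a typical label with the reference problem.
- **Step 3 (Barrier).** We stop the protocol as it approaches $s$, and show that the stop has vanishing probability.

**Reductions.** By conditioning on all coins, we may assume the protocol is deterministic. We pad the board to exactly $B$ bits and write $\Pi_t$ for its first $t$ bits.

Choose $n$ with $\sqrt d\le n=o(d)$ and $n/\max_m n_m\to\infty$. Merge the clients greedily into groups of at most $n$ points, and fill each group up to $n$ with fresh points that the protocol ignores. This adds $o(d)$ points and leaves $\Pi$ unchanged. So we may assume that there are $M$ clients of size $n$, with $M\to\infty$ and $M=O(\sqrt d)$.

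**Notations.** Constants $C$ do not depend on $d$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\gamma$ for a standard Gaussian law, and $\beta=d^{-1/2}$. For a symmetric $r\times r$ matrix $A$, let $[A]$ be the operator $v\mapsto vA$ on $\mathbb R^{d\times r}$.

Put $u_i=c_{y_i}$. Stacking the points of client $m$ as rows gives
$$X_m=\beta U_mW^\top+Z_m,\qquad \xi_m:=\beta Z_m^\top U_m .$$
The *score* $\xi_m$ is the gradient in $W$ of the log-likelihood of $(X_m,U_m)$.

Suppose $z\sim\gamma$, and $0\preceq K\preceq I$ is a function of a random variable $V$. For fixed $K$ we have $\mathbb E e^{z^\top Kz/4}\le e^{\operatorname{Tr}K/2}$. The Donsker–Varadhan inequality therefore gives
$$\mathbb E\,z^\top Kz\le2\,\mathbb E\operatorname{Tr}K+4I(z;V).\tag{1}$$

**Admissible transcripts.** We will let a few clients use their true labels. A finite-valued $Y$ is *admissible* if $H(Y)=o(d^2)$ and it is generated by a probability kernel of the form
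$$\mathbb P(Y=y\mid W,X,U)=a_{\mathcal P}(y;X_{\mathcal P},U_{\mathcal P})\prod_{m\notin\mathcal P}a_m(y;X_m),\tag{2}$$
where the *panel* $\mathcal P$ is a deterministic set of $o(M)$ clients. The board $\Pi$ is admissible with an empty panel.

The *parties* are the panel, regarded as one unit, and the remaining clients. Each party $m$ has size $n_m=o(d)$. By (2), the parties' data and labels are independent given $(W,Y)$.

For a point $i$ of client $m$, define the *forecast*
$$\hat u_i^Y=\mathbb E[u_i\mid X_m,U_{m,<i},Y],$$
where $U_{m,<i}$ lists that client's earlier labels. Stack the forecasts into $\hat U_m^Y$, and set
$$Q^Y=\frac1d\sum_i\hat u_i^Y(\hat u_i^Y)^\top .$$
Note that $\|Q^Y\|\le C$.

### A.1 Step 1 (Messages)

For each party, define the operator
$$\Delta_m=\frac{n_m}d[\Sigma]-\operatorname{Cov}(\xi_m\mid W,Y).$$
The first term is the unconditional covariance of $\xi_m$.

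**Lemma A.1.** *Let $Y$ be admissible. There are $(W,Y)$-measurable operators $0\preceq K_m\preceq C(n_m/d)I$, with $\sum_m\mathbb E\operatorname{Tr}K_m=o(d)$, such that*
$$\Delta_m\preceq\frac1d\Big[\mathbb E\big((\hat U^Y_m)^\top\hat U^Y_m\mid W,Y\big)\Big]+K_m .$$

*Proof.* For the panel take $K_m=(n_m/d)[\Sigma]$. Fix any other client $m$, and drop its index from $X,U,\hat U,\xi$. Let $b_m=I(X;Y\mid W)$. The clients are independent given $W$, so $\sum_mb_m\le H(Y)$.

*Information in one posterior sample.* By convexity of relative entropy,
$$I(X;W)+\mathrm{KL}(X\|\gamma)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid W)\,\|\,\gamma\big)\le\tfrac12\mathbb E|\beta UW^\top|^2\le Cn.$$
Let $\mathbb P'$ make $X$ and $W$ independent, with the same marginals and the same kernel for $Y$ given $(X,W)$. By (2), $X$ and $W$ remain independent under $\mathbb P'(\cdot\mid Y)$. The chain rule gives
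$$I(X;W)=\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb E\,\mathrm{KL}\big(\mathbb P(\cdot\mid Y)\,\|\,\mathbb P'(\cdot\mid Y)\big)\ge I(X;W\mid Y).$$
Since $H(U)\le n\log k$, it follows that $I(X;W,U\mid Y)\le Cn$.

*Many posterior samples.* As $Mnd=\Theta(d^2)$, we can choose a positive integer $L=o(n)$ with $H(Y)=o(MLd)$. Draw $(W^l,U^l)$, $l\le L$, independently from the law of $(W,U)$ given $(X,Y)$. Let $\mathcal Y$ consist of $Y$ and these samples. Mutual information is subadditive over conditionally independent samples, so
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid\mathcal Y)\,\|\,\gamma\big)=\mathrm{KL}(X\|\gamma)+I(X;\mathcal Y)\le b_m+CLn.\tag{3}$$

Let $P_l$ be the projection of $\mathbb R^n$ onto the span of the columns of $U^1,\dots,U^{l-1}$. Write $P_{l+1}-P_l=V_lV_l^\top$, where $V_l$ has at most $r$ orthonormal columns, and put $G_l=X^\top V_l$. If $X$ had law $\gamma$ given $\mathcal Y$, the $G_l$ would be independent standard Gaussian matrices. By (3) and the chain rule, there is a deterministic $l$ such that, with $\mathcal C=\sigma(\mathcal Y,G_1,\dots,G_{l-1})$,
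$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(G_l\mid\mathcal C)\,\|\,\gamma\big)\le\epsilon_md,\qquad\epsilon_m:=\frac{b_m}{Ld}+\frac{Cn}d .$$
The average of $\epsilon_m$ over the clients tends to zero.

Let $\Gamma=\operatorname{Cov}(G_l\mid\mathcal C)$, with eigenvalues $\tau_j$. Gaussians maximize entropy for a given covariance, so the last relative entropy is at least
$$\tfrac12\sum_j(\tau_j-1-\log\tau_j)\ge\tfrac14\sum_j(1-\tau_j)_+^2.$$
By Cauchy–Schwarz,
$$\mathbb E\operatorname{Tr}(I-\Gamma)_+\le Cd\sqrt{\epsilon_m}.\tag{4}$$

*The covariance bound.* The tuple $(W^l,U^l,X,Y)$ has the law of $(W,U,X,Y)$, so we now call it by that name. Since $U=P_lU+V_lV_l^\top U$, the score
$$\xi=\beta(X-\beta UW^\top)^\top U$$
is the sum of a $\mathcal C$-measurable matrix and $\beta\mathcal A(G_l)$, where $\mathcal A(G)=GV_l^\top U$. We have $\|\mathcal A\|^2\le Cn$ and $\mathcal A\mathcal A^*=[U^\top U-U^\top P_lU]$. Hence
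$$\operatorname{Cov}(\xi\mid\mathcal C)\succeq\beta^2[U^\top U-U^\top P_lU]-\beta^2\mathcal A(I-\Gamma)_+\mathcal A^*.\tag{5}$$

Given $(X,Y)$, the rows of $D=U-\hat U^Y$ are bounded martingale differences, and $P_l$ is independent of them. Thus $\mathbb E|P_lD|^2\le C\,\mathbb E\operatorname{Tr}P_l\le CL=o(n)$. Also,
$$n\Sigma-U^\top U+U^\top P_lU\preceq(\hat U^Y)^\top\hat U^Y+\delta I,$$
where
$$\delta=\|n\Sigma-U^\top U\|+2|\hat U^Y||P_lD|+|P_lD|^2 .$$
Here $\delta\le Cn$, and $\mathbb E\delta=o(n)$ uniformly in $m$.

The law of total variance gives $\operatorname{Cov}(\xi\mid W,Y)\succeq\mathbb E[\operatorname{Cov}(\xi\mid\mathcal C)\mid W,Y]$. With (5), this proves the claimed inequality for
$$K_m=\beta^2\,\mathbb E\big[\delta I+\mathcal A(I-\Gamma)_+\mathcal A^*\mid W,Y\big].$$
This operator has norm at most $Cn/d$. By (4), its expected trace is at most $o(n)+Cn\sqrt{\epsilon_m}$, which sums to $o(d)$. ∎

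### A.2 Step 2 (Labels)

For a point $i$ of client $m$, define
$$b=x_i/|x_i|,\qquad T=W^\top b,\qquad W_\perp=W-bT^\top .$$
Let $U_{m,-i}$ list the client's other labels. Let $f_d$ be the conditional density of $(u_i,T)$ given $(X_m,U_{m,-i},W_\perp)$. Let $f$ be the density of $(u,u+g)$ in the reference problem.

**Lemma A.2.** *We have $f_d\to f$ in probability, both uniformly on compact sets and in $L^1$. In particular, forecasts made from an empty board tend to zero in $L^2$.*

*Proof.* Write the joint density in the orthogonal coordinates $(W_\perp,T)$. Then $f_d(c_a,h)$ is proportional to $p_a$ times the exponential of
$$-\frac{|h|^2}2+\beta|x_i|\langle h,c_a\rangle-\frac{\beta^2|W_\perp c_a|^2}2+\Big\langle h,\beta\sum_{j\ne i}\langle x_j,b\rangle u_j\Big\rangle-\frac{\beta^2}2\Big(\langle h,c_a\rangle^2+\sum_{j\ne i}\langle h,u_j\rangle^2\Big),$$
where the sums run over client $m$.

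In probability, $\beta|x_i|\to1$ and $\beta^2W_\perp^\top W_\perp\to I$. Moreover $\langle x_j,b\rangle=\langle z_j,b\rangle+\beta\langle T,u_j\rangle$, with $z_j$ independent of $b$ and $T=O_P(1)$. So the vector in the fourth term is $O_P(\sqrt{n/d})$. The last term lies between $-C(n/d)|h|^2$ and $0$.

The exponent therefore tends to $-|h-c_a|^2/2$, and dominated convergence applies. The claim about forecasts follows from $\mathbb Eu=0$ and Jensen's inequality. ∎

**Lemma A.3.** *Let $Y$ be admissible, and suppose $Q^Y\preceq s+o_P(1)I$. Let $i$ be a uniformly random point outside the panel, and let $\pi_i$ be the law of $y_i$ given $(X_m,U_{m,<i},Y)$. For every continuous convex function $\psi$ on the probability simplex and all events $\mathcal E$ determined by $Y$,*
$$\mathbb E[\mathbf 1_{\mathcal E}\,\psi(\pi_i)]\le\mathbb P(\mathcal E)\,\mathbb E\psi(\pi_s)+o(1).$$

*Proof.* Probabilities include the choice of $i$, which belongs to every conditioning below. Put
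$$\mathcal G=\sigma(W,X_m,U_m,Y),\qquad \mathcal H=\sigma(W_\perp,X_m,U_{m,-i},Y).$$
By Jensen's inequality, we may replace $\pi_i$ by the law of $y_i$ given $\mathcal H$.

Let $j$ run over the parties other than $m$. Let $\Lambda_y(W)$ be the product of the conditional expectations, given $W$, of their factors in (2). For $h\in\mathbb R^r$, the Gaussian shift formula gives
$$R(h):=\frac{\Lambda_Y(W+bh^\top)}{\Lambda_Y(W)}=\mathbb E\Big[\prod_je^{\langle h,\zeta_j\rangle-q_j/2}\,\Big|\,\mathcal G\Big],\tag{6}$$
where $\zeta_j=\xi_j^\top b$ and $q_j=|U_jh|^2/d$.

Given $W$, $X_m$ and all labels, the variables $\langle h,\zeta_j\rangle$ are independent $N(0,q_j)$. Hence
$$\mathbb E[R(h)\mid W,X_m,U_m]=1,\qquad\mathbb ER(h)^2\le e^{C|h|^2}.\tag{7}$$
The factor $a_m$ in (2) involves neither $W$ nor labels. So the law $\nu_d$ of $(u_i,T)$ given $\mathcal H$ has density
$$\nu_d(u',T')\propto f_d(u',T')\,R(T'-T).\tag{8}$$

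*(i) The log-likelihood is asymptotically quadratic.* Put
$$\zeta=\sum_j\zeta_j,\qquad \mu=\mathbb E[\zeta\mid\mathcal G],\qquad w=\alpha\Sigma-\operatorname{Cov}(\zeta\mid\mathcal G).$$
The pair $(\mu,w)$ is bounded in $L^1$. Fix $h$, and write $A_j=\langle h,\zeta_j\rangle$ and $e_j=\sqrt{n_j/d}$. Note that $\sum_je_j^3=o(1)$.

By conditional independence, $R(h)=\prod_jR_j$ with $R_j=\mathbb E[e^{A_j-q_j/2}\mid\mathcal G]$. We have $\|R_j-1\|_{L^3}=O(e_j)$. Taylor expansion gives, with errors $O(e_j^3)$ in $L^1$,
$$R_j-1\approx\mathbb E\big[A_j+\tfrac12A_j^2-\tfrac12q_j\mid\mathcal G\big],\qquad(R_j-1)^2\approx\mathbb E[A_j\mid\mathcal G]^2.$$
Expand $\log R_j$ to second order and sum. Since $\sum_jq_j\to\alpha h^\top\Sigma h$ in $L^1$, we obtain
$$\log R(h)=\langle\mu,h\rangle-\tfrac12h^\top wh+o_P(1).\tag{9}$$

*(ii) Its curvature is at most $s$.* Let $K$ be the sum of all the operators in Lemma A.1, so that $\|K\|\le C$ and $\mathbb E\operatorname{Tr}K=o(d)$. The other parties have the same law given $\mathcal G$ as given $(W,Y)$. Thus, for unit vectors $h$,
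$$h^\top wh=\sum_j\langle bh^\top,\Delta_j\,bh^\top\rangle+o(1)\le h^\top\mathbb E[Q^Y\mid W,Y]h+\langle bh^\top,K\,bh^\top\rangle+o(1).$$

The $z_i$ are independent of each other and of $W$, so $\sum_iI(z_i;W,Y)\le H(Y)=o(d^2)$. By (1), $\mathbb E\langle z_ih^\top,K\,z_ih^\top\rangle=o(d)$ for our random $i$. Since $|b-\beta z_i|\to0$ in probability, the term containing $K$ is $o_P(1)$. This is uniform in $h$, because a nonnegative quadratic form is controlled by its values on a basis.

As $Q^Y$ is bounded, the hypothesis on it passes to its conditional expectation. Therefore
$$w\preceq s+o_P(1)I.\tag{10}$$

*(iii) Normalization.* For bounded continuous $\chi$ and fixed $h$, we claim that
$$\mathbb E[\mathbf 1_{\mathcal E}\,\chi(u_i,T)R(h)]=\mathbb P(\mathcal E)\,\mathbb E_f\chi+o(1).\tag{11}$$
We may replace $R(h)$ by the product inside (6), which we call $\ell_i$. Take two distinct points $i,i'$ of client $m$, and index $b$ and $T$ accordingly.

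Given $W$, $X_m$ and all labels, $\ell_i$ has mean $1$. The product $\ell_i\ell_{i'}$ has mean $\exp(\langle b_i,b_{i'}\rangle\sum_jq_j)$, which is bounded and tends to $1$ in probability. Also $T_i=u_i+\beta W^\top z_i+o_P(1)$, so $(u_i,T_i)$ and $(u_{i'},T_{i'})$ converge to independent samples from $f$.

By a second moment calculation, the average of $\chi(u_i,T_i)\ell_i$ over client $m$ converges in $L^2$ to $\mathbb E_f\chi$. This proves (11).

*(iv) Passage to the limit.* It suffices to prove the lemma along any subsequence on which $(u_i,T,\mu,w,\mathbf 1_{\mathcal E})$ converges in law. Call the limit $(u,T,\mu,w,\iota)$, and put $\tilde R(h)=\exp(\langle\mu,h\rangle-h^\top wh/2)$.

By (10), $w\preceq s$. Apply (11) to $\mathcal E$ and to its complement, using (9) and the uniform integrability in (7). We find that $(u,T)\sim f$ is independent of $\iota$, and that
$$\mathbb E[\tilde R(h)\mid u,T,\iota]=1\quad\text{for every }h.\tag{12}$$

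By (7) and (9), the error in approximating $R$ by the quadratic exponential tends to zero in probability in $L^1$ of each ball. Outside $\{|T'-T|\le\varrho\}$, the right side of (8) has the same expected mass as $f_d$, by (7). That mass is small for large $\varrho$, uniformly in $d$. The same holds in the limit, by (12). With Lemma A.2, this shows that $\nu_d$ converges in law, jointly with the other variables, to
$$\nu(u',T')\propto f(u',T')\exp\big(\langle\eta,T'\rangle-\tfrac12T'^\top wT'\big),\qquad\eta=\mu+wT .$$

Given $(\nu_d,\mathbf 1_{\mathcal E})$, the pair $(u_i,T)$ has law $\nu_d$. Testing against bounded continuous functions carries this property to the limit. Since $\nu$ and $(\eta,w)$ determine each other, $\nu$ is the law of $(u,T)$ given $(\eta,w,\iota)$.

*(v) Completion to a Gaussian observation.* With an independent $g'\sim\gamma$, reveal in addition
$$\eta'=(s-w)T+(s-w)^{1/2}g'.$$
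The posterior becomes proportional to $f(u',T')\exp(\langle\eta+\eta',T'\rangle-T'^\top sT'/2)$. Moreover,
$$\eta+\eta'-sT=\mu+(s-w)^{1/2}g'.$$
By (12), this vector has Laplace transform $e^{h^\top sh/2}$ given $(u,T,\iota)$. It is therefore $N(0,s)$ and independent of $(u,T,\iota)$.

So $(u,\eta+\eta')$ is distributed as $(u,s^{1/2}o_s)$ and is independent of $\iota$, and the new posterior of the label is $\pi_s$. The old posterior is the conditional expectation of the new one given $(\eta,w,\iota)$. Jensen's inequality finishes the proof. ∎

### A.3 Step 3 (Barrier)

We first show that a little extra information hardly changes the forecasts.

**Lemma A.4.** *Let $(Y_t)$ be finitely many finite-valued random variables. Let $\rho$ be an arbitrary random index and $J$ an arbitrary finite-valued random variable. For every client $m$,*
$$\mathbb E\big|\hat U_m^{(Y_\rho,\rho,J)}-\hat U_m^{Y_t}\big|_{t=\rho}\big|^2\le C\,H(\rho,J).$$

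*Proof.* Fix $t,j$ and let $\mathbb Q=\mathbb P(\cdot\mid\rho=t,J=j)$. Then $\mathrm{KL}(\mathbb Q\|\mathbb P)=-\log\mathbb P(\rho=t,J=j)$. By the chain rule, this bounds the sum over $i$ of the $\mathbb Q$-expected relative entropies between the two conditional laws of $u_i$ given $(X_m,U_{m,<i},Y_t)$. Apply Pinsker's inequality and average over $(t,j)$. ∎

We use this lemma only with $H(\rho,J)=O(\log d)$. The squared errors then sum to $O(M\log d)=o(d)$ over all clients.

We also use a *polling bound*. Put each client in the panel independently with probability $q=M^{-1/2}$. If the numbers $0\le\phi_m\le Cn$ are independent of this choice, Chebyshev's inequality gives
$$\frac1q\sum_{m\in\mathcal P}\phi_m=\sum_m\phi_m+o_P(d),\tag{13}$$
since the variance is at most $CMn^2/q=o(d^2)$. Also, $|\mathcal P|\le M^{3/4}$ with probability tending to one.

**Lemma A.5.** *If $\Psi(s)\prec s$, then $Q^\Pi\preceq s$ with probability tending to one.*

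*Proof.* Choose $\varepsilon>0$ with $\Psi(s)\preceq s-5\varepsilon I$. Choose a finite net $\mathcal N$ of unit vectors in $\mathbb R^r$ so fine that, for every possible value $Q$ of a matrix $Q^Y$,
$$\lambda_{\max}(Q-s)\le\max_{e\in\mathcal N}e^\top(Q-s)e+\varepsilon.\tag{14}$$
For $e\in\mathcal N$, set $\kappa_e=e^\top se-3\varepsilon$, which is at least $2\varepsilon$. Define the running maxima
$$\Phi_{m,e}(t)=\max_{t'\le t}|\hat U_m^{\Pi_{t'}}e|^2,\qquad F_e(t)=\frac1d\sum_m\Phi_{m,e}(t),\qquad F_e(-1)=0.$$
Note that $\Phi_{m,e}(t)$ is a function of $(X_m,U_m,\Pi_t)$.

*The stopping rule.* Let $\tau$ be the first $t\in\{0,\dots,B\}$ at which
$$\frac1{qd}\sum_{m\in\mathcal P}\Phi_{m,e}(t)>\kappa_e$$
for some $e\in\mathcal N$, and let $e^*$ be the first such $e$. If there is no such time, put $\tau=\infty$ and give $e^*$ a fixed value. Let $\tau^-=\min(\tau-1,B)$.

For each $e$, apply (13) at two times: the first at which $F_e>\kappa_e+\varepsilon$, if there is one, and the last at which $F_e<\kappa_e-\varepsilon$. These times do not depend on the panel. By monotonicity, with probability tending to one,
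$$F_e(\tau^-)\le\kappa_e+\varepsilon\ \text{ for all }e,\qquad F_{e^*}(\tau)\ge\kappa_{e^*}-\varepsilon\ \text{ if }\tau<\infty.\tag{15}$$
By averaging, fix a panel of size at most $M^{3/4}$ for which this remains true. Then $Y=(\tau,e^*,\Pi_{\min(\tau,B)})$ is admissible.

*The stopped protocol stays below $s$.* Apply Lemma A.4 to the family $(\Pi_t)$, with $\rho=\max(\tau^-,0)$ and with $J$ consisting of $\tau$, $e^*$ and the last bit in $Y$. This gives
$$e^\top Q^Ye\le F_e(\tau^-)+F_e(0)+o_P(1).$$
Lemma A.2 shows that $F_e(0)=o_P(1)$. By (14) and (15), $Q^Y\preceq s$ with probability tending to one.

Let $\mathcal E=\{\tau<\infty,\ e^*=e\}$. Lemma A.3 with $\psi(\pi)=\langle e,\sum_a\pi(a)c_a\rangle^2$ now yields
$$\mathbb E[\mathbf 1_{\mathcal E}\,e^\top Q^Ye]\le\mathbb P(\mathcal E)\,e^\top\Psi(s)e+o(1)\le\mathbb P(\mathcal E)(e^\top se-5\varepsilon)+o(1).\tag{16}$$
The panel's own points contribute only $o(1)$ here.

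*Stopping requires more than this.* For each client, let $\rho\le\min(\tau,B)$ be a time attaining $\Phi_{m,e}(\min(\tau,B))$. Compare the four forecasts
$$\hat U_m^{\Pi_t}\big|_{t=\rho},\qquad\hat U_m^{(\Pi_\rho,\rho,\mathbf 1_{\mathcal E})},\qquad\hat U_m^{(Y,\rho)},\qquad\hat U_m^Y .$$
By Lemma A.4, the first two differ by $O(\log d)$ in mean square, and so do the last two. By conditional Jensen, $\mathbb E[\mathbf 1_{\mathcal E}|\hat Ue|^2]$ is no larger for the second than for the third. Summing over clients and using (15),
$$\mathbb E[\mathbf 1_{\mathcal E}\,e^\top Q^Ye]\ge\mathbb E[\mathbf 1_{\mathcal E}F_e(\tau)]-o(1)\ge\mathbb P(\mathcal E)(e^\top se-4\varepsilon)-o(1).\tag{17}$$

Together, (16) and (17) force $\mathbb P(\mathcal E)\to0$ for every $e\in\mathcal N$. So $\tau=\infty$ with probability tending to one. Then (15) gives $e^\top Q^\Pi e\le F_e(B)\le e^\top se-2\varepsilon$ on the net, and (14) concludes. ∎

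### A.4 Proof of Theorem 4.1

*Information.* Take $Y=\Pi$, and let $S=\mathbb E[\sum_m\xi_m\mid W,\Pi]$. This is the gradient in $W$ of the log-likelihood of $\Pi$. For $e\in\mathbb R^r$, the law of total variance, conditional independence, and Lemmas A.1 and A.5 give
$$\mathbb E|Se|^2=\sum_m\mathbb E\operatorname{Tr}\big(\Delta_m[ee^\top]\big)\le d\,e^\top se+o(d).$$
The posterior density $\varphi$ of $W$ satisfies $\nabla\log\varphi=S-W$, and $\mathbb E\,W^\top S=0$. With $A=I+s$, it follows that
$$\mathbb E\,(\nabla\log\varphi)^\top\nabla\log\varphi\preceq dA+o(d)I .$$

The Euclidean form of the logarithmic Sobolev inequality (Gross, 1975) states that a smooth density $\varphi$ on $\mathbb R^D$ satisfies
$$\int\varphi\log\varphi\le\tfrac12\int|\nabla\log\varphi|^2\varphi-\tfrac D2\log(2\pi e^2).$$
Apply it to the posterior law of $WA^{1/2}$, with $D=dr$. Writing $h$ for differential entropy, we get
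$$-h(W\mid\Pi)-\frac d2\log\det A\le\frac{dr}2-\frac{dr}2\log(2\pi e^2)+o(d).$$
Adding $h(W)=\frac{dr}2\log(2\pi e)$ proves the first bound.

*Accuracy.* Apply (13) to the number of correctly labeled points under each of the $k!$ permutations, and fix a panel by averaging as before. Let $\varsigma$ be the best permutation on the panel. Its accuracy on all points is $\mathrm{acc}-o_P(1)$.

The transcript $Y=(\Pi,\varsigma)$ is admissible, and $Q^Y\preceq s+o_P(1)I$ by Lemmas A.4 and A.5. Each $\varsigma(\hat y_i)$ is a function of $(X_m,Y)$, so it is correct with probability at most $\mathbb E\max_a\pi_i(a)$. Lemma A.3, with $\psi(\pi)=\max_a\pi(a)$ and $\mathcal E$ the sure event, proves the second bound. ∎

## B Proof of Theorem 4.2

**(a)** As $\varepsilon\to0$, we have $\mathbb E[u\mid o_{\varepsilon I}]=\sqrt\varepsilon\,\Sigma g'+O(\varepsilon)$ in $L^2$. Hence
$$\Psi(\varepsilon I)=\alpha\varepsilon\Sigma^2+o(\varepsilon)\prec\varepsilon I$$
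for all small $\varepsilon$. Apply Theorem 4.1 with $s=\varepsilon I$ and let $\varepsilon\to0$. This proves the first two claims.

For a unit vector $v$ computed from $\Pi$, inequality (1) gives
$$\mathbb E\sum_ap_a\langle v,\theta_a^*\rangle^2\le\frac\lambda d\,\mathbb E|W^\top v|^2\le\frac\lambda d\big(2r+4I(W;\Pi)\big)\to0.$$

**(b)** Write the pooled data as $X=\beta UW^\top+Z$, and put $A=X^\top X/N$. When $\alpha\lambda^2>1$, Benaych-Georges and Nadakuditi (2012) show that, in probability,
$$\|A\|\to(1+\lambda)\Big(1+\frac1{\alpha\lambda}\Big)>(1+\alpha^{-1/2})^2=\lim\frac{\|Z\|^2}N .$$
All the following statements hold with probability tending to one.

A public random unit vector $v_0$ has inner product at least $1/d$, in absolute value, with the top eigenvector of $A$. So for $j=\lceil C\log d\rceil$ with $C$ large, the normalization $v$ of $A^jv_0$ satisfies $|Xv|\ge\|Z\|+c\sqrt N$ for a constant $c>0$. Then $|\beta UW^\top v|^2\ge c^2N$. Since the label frequencies converge to $p$, the vector $v$ is aligned.

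Each multiplication by $A$ needs one vector from each client. The iterates, and the amplification of rounding errors, are bounded by $d^{O(1)}$, while $|A^jv_0|\ge1/d$. So $O(\log d)$ bits per coordinate suffice, for a total of $O(Md\log^2d)$.

**(c)** Let $j=\lfloor N/(2k)\rfloor$. For a set $\mathcal I$ of $j$ points, write
$$x_{\mathcal I}=j^{-1/2}\sum_{i\in\mathcal I}x_i=\mu_{\mathcal I}+z_{\mathcal I},$$
where $\mu_{\mathcal I}$ comes from the centers and $z_{\mathcal I}\sim N(0,I_d)$. There are at most $e^\ell$ such sets, with $\ell=j\log(3ek)$. Gaussian and chi-square tail bounds show that, with probability tending to one, all of them satisfy
$$\big||z_{\mathcal I}|^2-d\big|\le2\sqrt{2d\ell}+4\ell,\qquad|\langle\mu_{\mathcal I},z_{\mathcal I}\rangle|\le2\sqrt\ell\,|\mu_{\mathcal I}|.$$

We have $|\theta_a^*|^2\to\lambda(k-1)$. So, with probability tending to one, every set has $|\mu_{\mathcal I}|^2\le\alpha\lambda d$, and some set inside a single cluster has $|\mu_{\mathcal I}|^2\ge\alpha\lambda d/5$.

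The ratio $\ell/d$ is arbitrarily small for large $k$. Then $|x_{\mathcal I}|^2$ equals $d+|\mu_{\mathcal I}|^2$ up to an arbitrarily small multiple of $d$, uniformly in $\mathcal I$. The set maximizing $|x_{\mathcal I}|$ therefore has $|\mu_{\mathcal I}|^2\ge\alpha\lambda d/6$.

For this set, $v=x_{\mathcal I}/|x_{\mathcal I}|$ has a component of length at least $(|\mu_{\mathcal I}|-2\sqrt\ell)/|x_{\mathcal I}|$ in the column span of $W$. This is bounded below by a positive constant. Since $W^\top W/d\to I$ and $\Sigma=\lambda I$, the vector $v$ is aligned. ∎
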